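# From Two Graphs to Exponentially Many: When Can We Tell that Stochastic Block Models Share Blocks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared stochastic block model describes $n$ unaligned graphs by block models that have the parameters of $s$ blocks in common. Whether blocks are really shared is judged from the log-likelihood that sharing costs. Could another statistic, or more graphs, detect smaller deviations from sharing? We answer this in the worst case for directed graphs with $B$ known blocks of $m$ vertices each, where $s$ is fixed and $B\to\infty$. We measure deviations by the sharing gap, a quadratic form of the expected log-likelihood loss per graph.

A likelihood test detects a gap of $(1+\delta)s\log B$ for every $n\ge2$. In contrast, for $m\ge\log B$ and every sufficiently large fixed $s$, no test detects a gap of $(1-\delta)s\log B$ from any even number $n\le\exp(B^{2-\delta})$ of graphs. For every fixed $s\geq 1$, the same holds up to a stretched-exponential number of graphs. The exponent 2 is optimal: if $m\ge 2s$ is polynomial in $B$, then $\exp(O(B^2\log B))$ graphs suffice to detect any constant gap.

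## Introduction

A claim that several networks have some structure in common needs evidence. Kumpulainen, Dalleiger, Vreeken, and Tatti (2024) make such claims precise with the shared stochastic block model (SSBM). Each of $n$ graphs has its own block model, and the $n$ probability matrices contain a common $s\times s$ submatrix at unknown positions. They prove that fitting the model is NP-hard, and give an integer linear program that selects the shared blocks optimally once the vertices are assigned. They choose $s$ by penalized likelihood, and ask for better methods, particularly for many graphs.

In this paper, we ask how much better any method can be at deciding whether blocks are shared, with no limit on running time. There is reason to expect a large improvement. The shared part has only $s^2$ parameters, and every additional graph is new evidence about them.

We show that in the worst case this evidence accumulates extremely slowly. We consider directed graphs with $B$ known blocks of $m$ vertices, with $s$ fixed and $B\to\infty$. The distance to the nearest SSBM is measured by a *sharing gap*, in nats per graph. We prove three results.

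1. The optimum of the integer linear program detects a gap of $(1+\delta)s\log B$, already from two graphs. To first order, $s\log B$ is the description length of a choice of $s$ blocks.
2. For $m\ge\log B$ and even $n\le\exp(B^{\delta^2/300})$, no test detects a gap of $(1-\delta)s\log B$. If $s$ exceeds a constant that depends on $\delta$, this remains true up to $n=\exp(B^{2-\delta})$.
3. If $m\geq 2s$ is polynomial in $B$, a moment test detects any constant gap from $\exp(O(B^2\log B))$ graphs.

Thus, for large fixed $s$ and $\log B\le m\le B^{O(1)}$, the number of graphs needed jumps at $s\log B$ from two to nearly exponential in $B^2$. Here $B^2$ is essentially the number of *unshared* parameters of a graph.

The lower bound makes the unshared blocks encode a Boolean formula on nearly $B^2$ variables. A graph contains the shared blocks if the formula is true, and is far from containing them if the formula is robustly false. We hide each variable in the sampling noise as a small planted clique, and draw the variables from two distributions whose moments agree to an order of nearly $B^2$.

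## Preliminaries

Let $G_1,\dots,G_n$ be independent directed graphs without loops. Each has $B$ blocks of $m\ge2$ vertices, and the block assignments are given. A *cell* $e=(u,v)\in[B]^2$ contains $M_e$ ordered vertex pairs, where $M_e=m^2$ if $u\ne v$ and $M_e=m(m-1)$ otherwise. In $G_k$, each of these pairs is independently an edge with probability $\theta^k_e$. We write $\Theta_k$ for the matrix of probabilities and $\hat\Theta_k$ for the matrix of observed densities.

For an injection $\sigma:[s]\to[B]$, let $\Theta[\sigma]$ be the $s\times s$ matrix with entries $\theta_{\sigma(i)\sigma(j)}$. The models *share $s$ blocks* if there are injections $\sigma_k$ such that $\Theta_k[\sigma_k]$ is the same for all $k$.

We use the norm $\|A\|^2=\sum_e2M_eA_e^2$. Distances in this norm are Euclidean distances between the *rescaled parameters* $x_e=\sqrt{2M_e}\,(\theta_e-\frac12)$. For the rescaled observed density $\hat x_e$, Hoeffding's inequality reads
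$$\Pr(|\hat x_e-x_e|\ge y)\le2e^{-y^2}.\tag{1}$$

Let $P_x$ be the law of the edges in a cell with $M$ pairs and rescaled parameter $x$. With $\rho=a\sqrt{2/M}$, direct calculation gives
$$\log\frac{dP_{\pm a}}{dP_0}=\pm\alpha\hat x-\beta,\qquad\alpha=\sqrt{\tfrac M2}\log\frac{1+\rho}{1-\rho},\qquad\beta=-\tfrac M2\log(1-\rho^2).\tag{2}$$
If $m\ge\log B$ and $a=O(\sqrt{\log B})$, then $\rho\to0$, so $\alpha=(2+o(1))a$ and $\beta=(1+o(1))a^2$.

Logarithms are natural. Asymptotics refer to $B\to\infty$ with $s$ and $\delta$ fixed, and are uniform over the stated ranges of $n$ and $m$.

## Problem Definition

We define the *sharing gap* as
$$\Lambda=\min_{\Phi\in[0,1]^{s\times s}}\ \frac1n\sum_{k=1}^n\min_\sigma\|\Theta_k[\sigma]-\Phi\|^2 .$$
It is zero exactly when the models share $s$ blocks. By Pinsker's inequality, it is at most the expected log-likelihood per graph that is lost by using the best SSBM in place of the true models. The two quantities agree up to a factor $1+o(1)$ when all probabilities are $\frac12+o(1)$, as they are in our hard instances.

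**Problem 1 (SSBM-TEST).** *Given $G_1,\dots,G_n$, their block assignments, an integer $s$, and $\lambda>0$, accept if $\Lambda=0$ and reject if $\Lambda\ge\lambda$.*

The *error* of a test is its largest rejection probability when $\Lambda=0$, plus its largest acceptance probability when $\Lambda\ge\lambda$. Ignoring the data gives error 1. Our main result is the following.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $s\ge1$. Let $m\ge\log B$, let $n$ be even, and let $\lambda=(1-\delta)s\log B$. Every test has error at least $1-o(1)$ in each of the following cases:*

*(a) $n\le\exp(B^{\delta^2/300})$;*

*(b) $n\le\exp(B^{2-\delta})$ and $s\ge s_0$, where $s_0$ depends only on $\delta$.*

Any rule for choosing the number of shared blocks, such as BIC, gives a test that accepts when the chosen number is at least $s$. The theorem therefore covers all such rules. It also covers methods that are not given the block assignments. We first present the two tests that show how tight the theorem is, and then prove it.

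## Algorithms

### Likelihood Test for SSBM-TEST

Let $T$ be the decrease in maximum log-likelihood caused by requiring $s$ shared blocks. The integer linear program of Kumpulainen et al. computes it exactly. Writing $\mathrm{kl}$ for the divergence between Bernoulli distributions,
$$T=\min_{\Phi,\sigma_1,\dots,\sigma_n}\sum_{k=1}^n\sum_{f\in[s]^2}M_f\,\mathrm{kl}\big(\hat\Theta_k[\sigma_k]_f,\phi_f\big).$$

**Theorem 2.** *Fix $\delta>0$ and $s\ge1$, and let $\lambda=(1+\delta)s\log B$. For all $n,m\ge2$, the test that rejects when $T>n\sqrt{\log B}$ has error $o(1)$.*

*Proof.* Assume $\Lambda=0$, and insert the true $\Phi$ and $\sigma_k$. Since $\mathrm{kl}(\hat\theta,\theta)\le(\hat\theta-\theta)^2/(\theta(1-\theta))$, each summand has expectation at most 1. (It vanishes if $\theta\in\{0,1\}$.) By Markov's inequality, the test rejects with probability at most $s^2/\sqrt{\log B}$.

Assume $\Lambda\ge\lambda$, and let $W=\sum_k\max_\sigma\|\hat\Theta_k[\sigma]-\Theta_k[\sigma]\|^2$. Pinsker's inequality and the triangle inequality give $\sqrt{n\Lambda}\le\sqrt T+\sqrt W$.

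Choose $\gamma<1$ with $\gamma(1+\delta/2)>1$. Eq. 1 implies $\mathbb E\,e^{\gamma(\hat x_e-x_e)^2}\le2/(1-\gamma)$. Summing over the at most $B^s$ injections for each graph, we obtain
$$\Pr\big(W\ge n(1+\tfrac\delta2)s\log B\big)\le\Big[\big(\tfrac2{1-\gamma}\big)^{s^2}B^{s-\gamma(1+\delta/2)s}\Big]^n=o(1).$$
Outside this event, $T=\Omega(n\log B)$ and the test rejects. ∎

### Moment Test for SSBM-TEST

With enough graphs, we can estimate a polynomial that vanishes exactly when a model contains a given submatrix.

**Theorem 3.** *Let $m\ge2s$, $\lambda>0$, and $J=sB+s(s-1)B(B-1)$. There is a test with error at most $2(10m^2s^2/\lambda)^J/\sqrt n$.*

For fixed $s$, with $m$ and $1/\lambda$ polynomial in $B$, it follows that $\exp(O(B^2\log B))$ graphs suffice. So the exponent 2 in Theorem 1(b) cannot be increased. For $s=1$, already $\exp(O(B\log B))$ graphs suffice, so some restriction on $s$ is needed there.

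*Proof.* Consider the $J$ pairs $(e,f)\in[B]^2\times[s]^2$ in which $e$ and $f$ are both diagonal or both off-diagonal. Call a set $A$ of such pairs a *cover* if, for every injection $\sigma$, it contains $(\sigma(f),f)$ for some $f$. Define
$$\Psi(\Theta,\Phi)=\sum_{\text{covers }A}\ \prod_{(e,f)\in A}(\theta_e-\phi_f)^2 .$$

Let $y=\min_\sigma\|\Theta[\sigma]-\Phi\|^2/(2m^2s^2)\in[0,1]$. If $y=0$, then $\Psi=0$. In general, the pairs with $(\theta_e-\phi_f)^2\ge y$ form a cover, so $\Psi\ge y^J$. Hence $\min_\Phi\frac1n\sum_k\Psi(\Theta_k,\Phi)$ is zero if $\Lambda=0$. If $\Lambda\ge\lambda$, Jensen's inequality shows that it is at least $\zeta=(\lambda/(2m^2s^2))^J$.

For each $(e,f)$, reserve two edge indicators $Y,Y'$ in cell $e$, with all reserved indicators distinct. This is possible because $m\ge2s$. Replacing $(\theta_e-\phi_f)^2$ by $(Y-\phi_f)(Y'-\phi_f)$ gives an unbiased estimate of $\Psi$. It expands into at most $5^J$ terms, each a signed monomial in $\Phi$ times a $0/1$ random variable. After averaging over the graphs, the estimation error, maximized over $\Phi$, therefore has expectation at most $5^J/(2\sqrt n)$.

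Reject if the minimum over $\Phi$ of the averaged estimate exceeds $\zeta/2$. By Markov's inequality, each kind of error has probability at most $5^J/(\zeta\sqrt n)$. ∎

## Lower Bounds

We draw the $n$ probability matrices independently, in two ways. The *yes* distribution always gives $\Lambda=0$, and the *no* distribution gives $\Lambda\ge\lambda$ with probability $1-o(1)$. If the two resulting laws of each graph are within $\ell_1$-distance $2^{1-D}$, then Le Cam's argument shows that every test has error at least
$$1-n2^{-D}-o(1).\tag{3}$$

### Matched Distributions

Two distributions of a random subset $Z$ of a finite set $I$ are *$D$-matched* if $\Pr(S\subseteq Z)$ is the same under both whenever $|S|<D$. The next lemma turns matching into closeness of noisy observations.

**Lemma 1.** *For $A\subseteq I$, let $Q_A$ be a probability distribution, and let $\Delta_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}Q_A$. Assume that $\|\Delta_S\|_1\le\eta^{|S|}$ for all nonempty $S$, and that $\eta|I|\le D/6$. Then the mixtures $\mathbb E\,Q_Z$ under two $D$-matched distributions are within $\ell_1$-distance $2^{1-D}$.*

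*Proof.* By inclusion–exclusion, $\mathbb E\,Q_Z=\sum_S\Pr(S\subseteq Z)\Delta_S$. The terms with $|S|<D$ agree, so the distance is at most
$$\sum_{j\ge D}\binom{|I|}j\eta^j\le\sum_{j\ge D}(e\eta|I|/j)^j\le2^{1-D}.\qquad∎$$

Our matched distributions come from a dual polynomial for OR. The construction is a variant of those of Špalek (2008) and Bun, Kothari, and Thaler (2018).

**Lemma 2.** *For integers $K,d\ge2$, there are distributions $\nu_{\rm yes},\nu_{\rm no}$ of an integer $z\in[0,Kd^2]$ with equal moments up to order $d$, such that $\nu_{\rm yes}(0)=0$ and $\nu_{\rm no}(0)=1-O(1/K)$. Under both, $\mathbb E\,e^{z/(2Kd)}\le1+O(1/(Kd))$. The implied constants are absolute.*

*Proof.* Take the $d+2$ nodes $1$, $2K$, and $Kj^2$ for $j\in[d]$. Set $\psi(0)=1$. For a node $z$, set $\psi(z)=-\prod_{z'\ne z}z'/(z'-z)$, with the product over the other nodes. Lagrange interpolation at 0 shows that $\psi$ is orthogonal to all polynomials of degree at most $d$. We have
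$$|\psi(Kj^2)|=\frac1{Kj^2-1}\cdot\frac2{|j^2-2|}\cdot\frac{2\,d!^2}{(d-j)!\,(d+j)!}=O\Big(\frac{e^{-j^2/(2d)}}{Kj^4}\Big),$$
because the last factor equals $2\prod_{i=1}^j(1-\frac j{d+i})$. Also,
$$|\psi(2K)|=\frac1{2K-1}\prod_{j\le d}\frac{j^2}{|j^2-2|}=O(1/K).$$

Thus $\sum_{z\ge2}|\psi(z)|=O(1/K)$. The value $\psi(1)$ is negative, and it is bounded because $\psi$ sums to zero. It follows that $\sum_z|\psi(z)|\,ze^{z/(2Kd)}=O(1)$.

Let $\nu_{\rm no}$ and $\nu_{\rm yes}$ be the positive and negative parts of $\psi$, divided by their common mass, which is at least 1. The exponential moment bound follows from $e^y-1\le ye^y$. ∎

### Any Fixed Number of Shared Blocks

For the first part of Theorem 1, the diagonal cells are enough.

*Proof of Theorem 1(a).* Let $a^2=(1-\delta/2)\log B$, $d=\lceil B^{\delta^2/200}\rceil$, and $I=[d^3]$. For each $i\in I$, reserve $s$ groups of $b=\lfloor B/(sd^3)\rfloor$ blocks, with all groups disjoint. For large $B$ we have $b\ge B^{1-\delta/8}$.

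For each graph, draw $z$ from $\nu_{\rm yes}$ or $\nu_{\rm no}$ with $K=d$, and let $Z$ be a uniform $z$-subset of $I$. Since $\Pr(S\subseteq Z\mid z)$ is a polynomial of degree $|S|$ in $z$, the two distributions of $Z$ are $d$-matched.

Set all off-diagonal rescaled parameters of $G_k$ to 0, and all diagonal ones to $(-1)^ka$. Then, for each $i\in Z$, reset the diagonal parameter of one uniformly random block in each of its $s$ groups to 0.

In the yes case, $Z$ is nonempty. Every rescaled matrix then contains the $s\times s$ zero matrix, so $\Lambda=0$.

In the no case, pair up consecutive graphs. With probability $1-o(1)$, a given pair has both sets $Z$ empty. It then contributes at least $2sa^2$ to the sum defining $n\Lambda$, for every $\Phi$. By Markov's inequality, with probability $1-o(1)$ this holds for a $1-o(1)$ fraction of the pairs, and then $\Lambda\ge\lambda$.

It remains to compare the laws. Let $L=dP_0/dP_{\pm a}$. Resetting a random block changes the law of a group by $\mathbb E|b^{-1}\sum_{j\le b}L_j-1|$ in $\ell_1$, where the $L_j$ are independent copies of $L$ under $P_{\pm a}$. We truncate $L$ at $B^{1-\delta/4}$ and apply Cauchy–Schwarz to the truncated part. This bounds the change by
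$$\sqrt{B^{1-\delta/4}/b}+2P_0\big(L>B^{1-\delta/4}\big).$$
By Eq. 2, the last event requires $|\hat x|\ge(\delta/9)\sqrt{\log B}$. By Eq. 1, the whole expression is $O(B^{-\delta^2/81})$.

The law $Q_Z$ of a graph given $Z$ is a fixed law times a product over $i\in I$, whose $i$th factor depends only on whether $i\in Z$. Hence $\|\Delta_S\|_1\le\eta^{|S|}$ with $\eta=O(B^{-\delta^2/81})$. Since $\eta d^2\to0$, Lemma 1 applies with $D=d$, and Eq. 3 completes the proof. ∎

### Large Fixed Number of Shared Blocks

To reach $D$ close to $B^2$, we replace the condition $Z\ne\emptyset$ by a formula in disjunctive normal form.

Let $\mathbb F$ be the field with a prime number $K$ of elements. For $v\in\mathbb F^j$ and $b\in\mathbb F$, write $v\langle b\rangle=\sum_iv_ib^{i-1}$. Two distinct vectors in $\mathbb F^j$ give the same value at fewer than $j$ points $b$. A map $\tau=(\tau_1,\dots,\tau_w)$ with values in $(\mathbb F^r)^w$ describes one term of the formula for each input $y$. For $Z\subseteq\mathbb F^r$, let
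$$\mathrm{val}(Z)=\max_y\frac1w\big|\{l\in[w]:\tau_l(y)\in Z\}\big| .$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $r\in\{7,10,13,\dots\}$. For every large prime $K$, there are a map $\tau$ and two $K^{r-7}$-matched distributions $\pi_{\rm yes},\pi_{\rm no}$ on subsets of $\mathbb F^r$ with the following properties.*

- *The map $\tau$ is computed by an arithmetic circuit over $\mathbb F$. Its size and the width $w$ depend only on $\varepsilon$ and $r$.*
- *Under $\pi_{\rm yes}$, always $\mathrm{val}(Z)=1$.*
- *Under $\pi_{\rm no}$, $\mathrm{val}(Z)\le\varepsilon$ with probability $1-o(1)$ as $K\to\infty$.*

This is a gap version of a theorem of Sherstov (2022), and we prove it in the Appendix. Here we embed it into block models.

**Parameters.** Let $\varepsilon=\delta/10$ and $q=\lceil1/\varepsilon\rceil$. Fix $r\ge100/\varepsilon$ as in Lemma 3, and let $t=\lceil2r^2/\varepsilon^2\rceil+1$. Choose a prime $K$ between $B^{(2-2\varepsilon)/r}$ and twice that number. Set
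$$N=\Big\lfloor\frac B{sK}\Big\rfloor,\qquad D=K^{r-7},\qquad p=N^{-(1-\varepsilon)/(t-1)},\qquad a^2=\frac{(1-2\varepsilon)\log N}{t-1}.$$
For large $B$, we have $K\le B^{\varepsilon/50}$, and hence
$$N\ge B^{1-\varepsilon/40},\qquad K^r\le N^{2-\varepsilon},\qquad D\ge B^{2-3\varepsilon},\qquad K^7=o(N^{\varepsilon/4}).\tag{4}$$

**Roles.** Identify the grid $[t]^q$ with a subset of $\mathbb F$. Extend the circuit for $\tau$ so that it has a gate computing $\tau_l(y)\langle\omega\rangle$ for each $l\in[w]$ and $\omega\in[t]^q$. Its number of gates $c_0$, counting inputs and constants, depends only on $\delta$.

Let $g=\lfloor(s-c_0)/(wt^q)\rfloor$, and choose $s_0$ so that $gwt^q\ge(1-\varepsilon)s$ for all $s\ge s_0$. Pad the circuit with constant gates until it has $s-gwt^q$ gates.

There are $s$ *roles*, numbered $1,\dots,s$. They are the gates and the *grid roles* $(l,j,\omega)\in[w]\times[g]\times[t]^q$. We assign blocks to roles as follows.

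- A gate has $K^2$ blocks, labeled by pairs $(y_1,y_2)\in\mathbb F^2$ of claimed operands. The *value* of the block is $y_1+y_2$, $y_1y_2$, $y_1$, or the gate's constant, for an addition, multiplication, input, or constant gate, respectively.
- A grid role has $KN$ blocks, each labeled by a *value* in $\mathbb F$ and a *serial number* in $[N]$.

This uses at most $sKN\le B$ blocks, and the rest are *spare*. Two distinct blocks *conflict* in any of the following cases.

- They have the same role, or one of them is spare.
- One belongs to an addition or multiplication gate, the other belongs to the gate supplying one of its operands, and the claimed operand differs from the other block's value.
- One has role $(l,j,\omega)$, the other belongs to the gate for $\tau_l(y)\langle\omega\rangle$, and their values differ.

A conflict-free set of $s$ blocks thus has one block per role. Its gate blocks evaluate the circuit on some input $y$, and its block of role $(l,j,\omega)$ has value $\tau_l(y)\langle\omega\rangle$. Conversely, every $y$ and every choice of serial numbers is realized by such a set.

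**Cliques.** Each graph has a *type* $\kappa\in[q]$. A *$\kappa$-line* is a set of $t$ grid roles with the same $l$ and $j$, whose points $\omega$ differ only in coordinate $\kappa$. The $\kappa$-lines partition the grid roles. Two distinct roles lie on a common $\kappa$-line for at most one $\kappa$.

Fix a type $\kappa$. A cell is *active* if its blocks have distinct roles on a common $\kappa$-line. Such blocks never conflict. Given a $\kappa$-line $\ell$, a point $i\in\mathbb F^r$, and a vector $\mathbf c\in[N]^t$, take for each role $(l,j,\omega)\in\ell$ the block with value $i\langle\omega\rangle$ and serial number $\mathbf c_\omega$. Let $C(\ell,i,\mathbf c)$ be the set of $t(t-1)$ active cells between these blocks.

Let $I$ be the set of pairs $(\ell,i)$. A family $(\mathbf c_{\ell,i})$ of vectors defines cliques $C_{\ell,i}=C(\ell,i,\mathbf c_{\ell,i})$, whose union we denote by $U$. We call the family *regular* if every $(\ell,i)\in I$ satisfies the following two conditions.

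- **(R1)** For every $\mathbf c$, at most $\varepsilon t(t-1)$ cells of $C(\ell,i,\mathbf c)$ lie in $\bigcup_{i'\ne i}C_{\ell,i'}$.
- **(R2)** For uniform $\mathbf c$ and $C'=C(\ell,i,\mathbf c)$, we have $\mathbb E\big[\mathbf 1\{C'\cap U\ne\emptyset\}\,p^{-|C'\cap U|}\big]\le N^{-\varepsilon/2}$.

**Lemma 4.** *A family of independent uniform vectors is regular with probability $1-o(1)$.*

*Proof.* For (R1), fix $\ell$, $i$, and $\mathbf c$. For $i'\ne i$, the clique $C_{\ell,i'}$ has fewer than $r$ blocks in common with $C(\ell,i,\mathbf c)$, and so at most $r^2$ cells. It has a cell in common with probability at most $t^2/N^2$, independently over $i'$.

A violation needs at least $h=\lceil\varepsilon t(t-1)/r^2\rceil$ such points $i'$, and $\varepsilon h\ge2t$. By Eq. 4, the probability of any violation is at most
$$sK^rN^t\,(K^rt^2/N^2)^h=O(N^{2+t-2t})=o(1).$$

For (R2), let $\xi(\mathbf c,\mathbf c')=\mathbf 1\{v\ge2\}\,p^{-v(v-1)}$, where $v$ is the number of coordinates in which the two vectors agree. Two cliques on the same line with these vectors have at most $v(v-1)$ common cells, and cliques on different lines have none. So the quantity inside the expectation in (R2) is at most
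$$\prod_{i'\in\mathbb F^r}\big(1+\xi(\mathbf c,\mathbf c_{\ell,i'})\big)-1,\tag{5}$$
which does not depend on $i$. For fixed $\mathbf c$ and uniform $\mathbf c'$,
$$\mathbb E\,\xi\le2^t\max_{2\le v\le t}N^{-v+(1-\varepsilon)v(v-1)/(t-1)}\le2^tN^{-2+\varepsilon/4}.$$
Indeed, the exponent is convex in $v$. It is at most $-2+2/(t-1)$ at $v=2$, and equals $-\varepsilon t\le-2$ at $v=t$.

By independence, the expression in Eq. 5 has overall expectation $(1+\mathbb E\,\xi)^{K^r}-1=O(N^{-3\varepsilon/4})$. Applying Markov's inequality to its average over $\mathbf c$, for each of the at most $s$ lines, proves the claim. ∎

**The random model.** Let $H=2q\sqrt{s\log B}$, so that $a\le H/2$. To generate a model of type $\kappa$, draw $Z$ from $\pi_{\rm yes}$ or $\pi_{\rm no}$. Independently, draw a uniform family conditioned on being regular. A cell is *planted* if it lies in some $C_{\ell,i}$ with $i\in Z$. The rescaled parameters are
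$$x_{uv}=\begin{cases}H\cdot\mathrm{role}(u)&\text{if }u=v\text{ is not spare},\\ H\kappa&\text{if }u\text{ and }v\text{ conflict},\\ \pm a&\text{if }(u,v)\text{ is active and not planted},\\ 0&\text{otherwise},\end{cases}$$
with independent uniform signs. All are $O(\sqrt{\log B})$, so they define probabilities $\frac12+o(1)$.

**Lemma 5.** *A model with $\mathrm{val}(Z)=1$ contains the rescaled submatrix $\mathrm{diag}(H,2H,\dots,sH)$. If $\Theta_1,\dots,\Theta_q$ have types $1,\dots,q$ and each has $\mathrm{val}(Z)\le\varepsilon$, then for all $\Phi$ and all injections $\sigma_\kappa$,*
$$\sum_{\kappa=1}^q\|\Theta_\kappa[\sigma_\kappa]-\Phi\|^2\ge q(1-7\varepsilon)s\log B .$$

*Proof.* For the first claim, take $y$ with $\tau_l(y)\in Z$ for all $l$. Select a conflict-free set for $y$, using the serial numbers $\mathbf c_{\ell,\tau_l(y)}$ on each line $\ell$ with first index $l$. All active cells within this set are planted, which gives the stated submatrix.

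For the second claim, let $X_\kappa$ be the rescaled version of $\Theta_\kappa[\sigma_\kappa]$. The sum is smallest when $\Phi$ is the mean, so it is at least
$$\frac1q\sum_{\kappa<\kappa'}\|X_\kappa-X_{\kappa'}\|_F^2 .\tag{6}$$

Suppose that some $\sigma_\kappa$ selects two conflicting blocks. The resulting entry $H\kappa$ differs by at least $H/2$ from the corresponding entry of any other $X_{\kappa'}$. The expression in Eq. 6 is then at least $H^2/(4q)=qs\log B$. If all selections are conflict-free, but two of them list the roles in different orders, the diagonal gives the same bound.

Otherwise, all selections are conflict-free and list the roles in the same order. Let $y$ be the input encoded by the selection of type $\kappa$. At least a $1-\varepsilon$ fraction of the $\kappa$-lines have $\tau_l(y)\notin Z$. On each of them, (R1) leaves at least $(1-\varepsilon)t(t-1)$ selected cells unplanted.

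Hence $X_\kappa$ has at least $(1-\varepsilon)^3s(t-1)$ entries equal to $\pm a$. All other types have 0 at these positions. The expression in Eq. 6 is therefore at least
$$(q-1)(1-\varepsilon)^3s(t-1)a^2\ge q(1-\varepsilon)^4(1-2\varepsilon)s\log N\ge q(1-7\varepsilon)s\log B.\qquad∎$$

It remains to show that the planted cliques are hidden. Their possible locations overlap, so the law of a graph no longer factors over $I$.

**Lemma 6.** *For every type and large $B$, the laws of a graph under $\pi_{\rm yes}$ and $\pi_{\rm no}$ are within $\ell_1$-distance $2^{1-D}$.*

*Proof.* An unplanted active cell has law $\frac12(P_a+P_{-a})$. By Eq. 2, its density with respect to $P_0$ is $e^{-\beta}\cosh(\alpha\hat x)$, which is at least $p$ for large $B$. So this law equals $pP_0+(1-p)P'$ for some distribution $P'$.

Let $Y_0$ contain each active cell independently with probability $p$, and let $Y$ be the union of $Y_0$ and the planted cells. We can generate the graph from $Y$ alone. We use $P_0$ on $Y$, $P'$ on the other active cells, and the fixed parameters elsewhere. It thus suffices to compare the two laws of $Y$.

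For $A\subseteq I$, let $C_A=\bigcup_{j\in A}C_j$. Let $Q_A$ be the law of $Y_0\cup C_A$, averaged over the regular family. The planted cells correspond to the index set $\{(\ell,i):i\in Z\}$, whose two distributions are $D$-matched. We now check the remaining hypotheses of Lemma 1.

For a fixed set $F$ of active cells, the law of $Y_0\cup F$ has density $L_F=p^{-|F|}\mathbf 1\{F\subseteq Y\}$ with respect to that of $Y_0$. Under the law of $Y_0$, we have $\mathbb E[L_FL_{F'}]=p^{-|F\cap F'|}$. Let $(C_j)$ and $(C'_j)$ come from two independent regular families. By Cauchy–Schwarz,
$$\|\Delta_S\|_1^2\le\mathbb E\sum_{A,A'\subseteq S}(-1)^{|A|+|A'|}\,p^{-|C_A\cap C'_{A'}|}.$$

Let $U=C_I$. If $C'_j$ is disjoint from $U$ for some $j\in S$, then adding $j$ to $A'$ or removing it pairs off the terms, and the sum vanishes. Otherwise, each term is at most $\prod_{j\in S}p^{-|C'_j\cap U|}$ in absolute value. Consequently,
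$$\|\Delta_S\|_1^2\le4^{|S|}\,\mathbb E\prod_{j\in S}\mathbf 1\{C'_j\cap U\ne\emptyset\}\,p^{-|C'_j\cap U|}.$$

The integrand is nonnegative. By Lemma 4, we may drop the conditioning of the primed family at the cost of a factor 2. The factors are then independent given $U$, and (R2) gives $\|\Delta_S\|_1^2\le2\,(4N^{-\varepsilon/2})^{|S|}$.

We can thus take $\eta=3N^{-\varepsilon/4}$. By Eq. 4, $\eta|I|/D\le3sK^7N^{-\varepsilon/4}\to0$, and Lemma 1 applies. ∎

*Proof of Theorem 1(b).* If $n<q/\varepsilon$, part (a) applies. Otherwise, assign the types cyclically and draw the models independently. In the yes case, Lemma 5 gives $\Lambda=0$.

In the no case, complete groups of $q$ consecutive graphs cover at least $(1-\varepsilon)n$ graphs. By Lemma 3, each group satisfies the second hypothesis of Lemma 5 with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ a $1-o(1)$ fraction of the groups do. Then $\Lambda\ge(1-8\varepsilon-o(1))s\log B\ge\lambda$.

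Finally, $D\ge B^{2-3\varepsilon}$ and $n\le\exp(B^{2-10\varepsilon})$ imply $n2^{-D}\to0$. Lemma 6 and Eq. 3 complete the proof. ∎

## Related Work

The SSBM is due to Kumpulainen et al. (2024). Their lower bounds concern the time needed to maximize the likelihood. We are not aware of an earlier statistical lower bound for testing this model.

**Sharing.** Gomes, Rao, and Neville (2019) estimate one connectivity structure for a population of unaligned graphs. Dan (2026) studies two-sample testing without vertex correspondence. For a planted-partition difference, the number of graphs needed there is polynomial in the inverse signal-to-noise ratio. In these settings, the graphs of a population have a common connectivity structure throughout. Our bound arises because an SSBM lets every graph have its own unshared blocks.

**Testing.** Sharp thresholds for detecting a submatrix in one noisy matrix were found by Butucea and Ingster (2013). Oren-Loberman et al. (2026) treat inhomogeneous submatrices. The scan argument in Theorem 2, the truncation in Theorem 1(a), and the overlap formula in Lemma 6 are standard in that literature.

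For repeated samples, the closest result we know concerns noisy population recovery. Estimating the probability of one $d$-bit string to constant accuracy, at a constant noise rate, takes $\exp(\Theta(d^{1/3}))$ samples (Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2017). Theorem 1(a) is in the same spirit. Theorem 1(b) has an exponent that is nearly linear in the dimension $B^2$, and it holds arbitrarily close to the threshold.

**Matching Moments.** Matched distributions are the dual objects of approximate degree, also known as bounded indistinguishability (Bogdanov et al. 2016). Sherstov (2022) constructed constant-width formulas with nearly linear one-sided approximate degree, so that aspect of Lemma 3 is not new. We additionally need the gap between $\mathrm{val}=1$ and $\mathrm{val}\le\varepsilon$, and a constant-size circuit for the terms.

Our proof of the lemma follows the amplification scheme of Bun and Thaler (2017), with a Reed–Solomon code in place of their binary encoding. It uses the symmetrization of Ambainis (2005) and a correction step in the manner of Razborov and Sherstov (2010). In a related direction, Gilani and Zhou (2026) prove quantum query lower bounds for detecting fixed cliques, with exponents that tend to 2.

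## Conclusions

We studied when one can tell that block models share a fixed number $s$ of blocks, for directed graphs with known blocks of equal size. The likelihood statistic succeeds above a gap of $s\log B$ per graph. Under the assumptions of Theorem 1, no method lowers this threshold by a constant factor with up to stretched-exponentially many graphs. For large $s$ this extends to $\exp(B^{2-\delta})$ graphs, and the exponent 2 is optimal for polynomial block sizes.

These are worst-case statements. They use freely chosen unshared parameters, and a gap that is averaged over the graphs, so that a vanishing fraction of the graphs in a no-instance may contain the pattern. Assumptions that exclude either feature could make additional graphs much more useful. The exact exponent of $B$ in $\log n$ for each fixed $s$ remains open, as does the threshold when $s$ grows with $B$.

## References

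Ambainis, A. 2005. Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. *Theory of Computing* 1.

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Bun, M.; Kothari, R.; and Thaler, J. 2018. The polynomial method strikes back: tight quantum query bounds via dual polynomials. In *STOC*.

Bun, M.; and Thaler, J. 2017. A nearly optimal lower bound on the approximate degree of AC⁰. In *FOCS*.

Butucea, C.; and Ingster, Y. I. 2013. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19(5B).

Dan, S. 2026. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

De, A.; O'Donnell, R.; and Servedio, R. 2017. Sharp bounds for population recovery. arXiv preprint.

Gilani, A. S.; and Zhou, X. 2026. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263.

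Gomes, G.; Rao, V.; and Neville, J. 2019. Community detection over a heterogeneous population of non-aligned networks. arXiv:1904.05332.

Kumpulainen, I.; Dalleiger, S.; Vreeken, J.; and Tatti, N. 2024. From your block to our block: how to find shared structure between stochastic block models over multiple graphs. arXiv:2412.15476.

Oren-Loberman, M.; Jerbi, D.; Bendory, T.; and Huleihel, W. 2026. Inhomogeneous submatrix detection. arXiv:2603.09602.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

Razborov, A. A.; and Sherstov, A. A. 2010. The sign-rank of AC⁰. *SIAM Journal on Computing* 39(5).

Sherstov, A. A. 2022. The approximate degree of DNF and CNF formulas. In *STOC*. arXiv:2209.01584.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

## Appendix: Proof of Lemma 3

We use induction on $r$, for all $\varepsilon$ at once. For $r=7$, let $w=1$ and let $\tau$ be the identity on $\mathbb F^7$. Take $Z=\mathbb F^7$ in the yes case and $Z=\emptyset$ in the no case. Any two distributions are 1-matched.

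Assume the lemma for $r$ and $\varepsilon/2$. We prove it for $r+3$ and $\varepsilon$. Let
$$h=\lceil4r/\varepsilon\rceil,\qquad d=K^3,\qquad D=K^{r-7},\qquad D'=Dd=K^{(r+3)-7}.$$
We view $[h]$ as a subset of $\mathbb F$, and call the elements of $\Sigma=\mathbb F^r\times[h]\subseteq\mathbb F^{r+1}$ *symbols*.

**Multiplicities.** Draw $Z$ from $\pi_{\rm yes}$ or $\pi_{\rm no}$. For each symbol $(i,j)$, independently draw $z_{i,j}$ from $\nu_{\rm yes}$ if $i\in Z$, and from $\nu_{\rm no}$ otherwise, using Lemma 2 with parameters $K$ and $d$. Let $\mu_{\rm yes}$ and $\mu_{\rm no}$ be the resulting laws of the vector $z$.

These laws agree on all monomials of degree less than $D'$. Indeed, in such a monomial, fewer than $D$ points $i$ have a variable $z_{i,j}$ with exponent at least $d$. The expectation of the monomial given $Z$ depends only on which of these points lie in $Z$. It is thus a linear combination of indicators $\mathbf 1\{S\subseteq Z\}$ with $|S|<D$.

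Let $Z^-(z)$ be the set of points $i$ with $z_{i,j}>0$ for all $j$. Let $Z^+(z)$ be the set of points $i$ with $z_{i,j}>0$ for more than $r$ values of $j$. Call $z$ *rich* if $\mathrm{val}(Z^-(z))=1$, and *poor* if $\mathrm{val}(Z^+(z))\le\varepsilon/2$.

Always $Z\subseteq Z^-(z)$, so $z$ is rich under $\mu_{\rm yes}$. Moreover, $Z^+(z)\subseteq Z$ except with probability at most $K^r\binom h{r+1}O(1/K)^{r+1}=O(1/K)$. So $z$ is poor with probability $1-o(1)$ under $\mu_{\rm no}$.

**Bounding the total.** Write $|z|=\sum_vz_v$. By the exponential moment bound in Lemma 2, both laws satisfy
$$\Pr(|z|>K^{r+1})\le\exp\Big(\frac{O(hK^r)-K^{r+1}}{2K^4}\Big)\le\exp(-K^{r-3}/4).\tag{7}$$

We remove this event while keeping the moments matched. For a polynomial $R$ of degree less than $D'$, Newton's formula at the all-ones vector gives
$$R(z)=\sum_{u\in\mathbb Z_{\ge0}^\Sigma,\ |u|<D'}\ \prod_{v\in\Sigma}\binom{z_v-1}{u_v}\,(\partial^uR)(\mathbf 1),$$
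where $\partial^u$ denotes iterated forward differences. There are at most $(|\Sigma|+1)^{D'}$ summands. Since $0\le z_v\le K^7$, each product is at most $K^{7D'}$ in absolute value. Each difference is a combination of values $R(\mathbf 1+u')$ with $0\le u'\le u$, of total absolute weight at most $2^{D'}$.

Hence, on polynomials of degree less than $D'$, evaluation at $z$ equals integration against a signed measure of norm at most $K^{O(D')}$. This measure is supported on the vectors $\mathbf 1+u$ with $u\geq 0$ and $|u|<D'$. These vectors are rich, and their totals are at most $hK^r+D'\le K^{r+1}$.

Apply this replacement to the part of $\mu_{\rm no}-\mu_{\rm yes}$ on $\{|z|>K^{r+1}\}$, and call the result $\chi$. By Eq. 7,
$$\|\chi\|_1\le2\exp\big(O(K^{r-4}\log K)-K^{r-3}/4\big)=o(1).$$

Restrict both laws to $\{|z|\le K^{r+1}\}$. Add the positive part of $\chi$ to the restriction of $\mu_{\rm no}$, and the negative part to the restriction of $\mu_{\rm yes}$. The two resulting measures agree on all polynomials of degree less than $D'$. In particular, they have the same mass $1+o(1)$, and we normalize them. Now $|z|\le K^{r+1}$ always holds. The vector $z$ is still always rich in the yes case, and poor with probability $1-o(1)$ in the no case.

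**Encoding.** Consider a list whose positions are the elements of $\mathbb F^{r+1}$. Place $z_v$ copies of each symbol $v$ at distinct, uniformly random positions, and leave the other positions empty. Define
$$Z'=\{(x,b,v\langle b\rangle):\text{position }x\text{ holds symbol }v,\ b\in[h]\}\subseteq\mathbb F^{r+3}.$$

Suppose that we prescribe the symbols at $k$ positions, using symbol $v$ exactly $k_v$ times. Given $z$, this happens with probability $\prod_v(z_v)_{k_v}/(K^{r+1})_k$, where $(\cdot)_k$ is the falling factorial. This is a polynomial of degree $k$ in $z$. An event $S\subseteq Z'$ is a disjoint union of such events with $k\le|S|$. So the two distributions of $Z'$ are $D'$-matched.

The new map $\tau'$ takes as input an old input $y$ and positions $x_{l,j}$ for $l\in[w]$ and $j\in[h]$. With $v_{l,j}=(\tau_l(y),j)$, it outputs the $wh^2$ points
$$\big(x_{l,j},\,b,\,v_{l,j}\langle b\rangle\big),\qquad l\in[w],\quad j,b\in[h].$$
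It is computed by a circuit whose size does not depend on $K$.

If $z$ is rich, there is a $y$ for which every symbol $v_{l,j}$ occurs in the list. Choosing positions that hold these symbols shows that $\mathrm{val}(Z')=1$.

If $z$ is poor, fix any input of $\tau'$. At most an $\varepsilon/2$ fraction of the indices $l$ have $\tau_l(y)\in Z^+(z)$. For every other $l$, at most $r$ of the $h$ symbols $v_{l,j}$ occur in the list. If $v_{l,j}$ does not occur, then position $x_{l,j}$ is empty or holds a different symbol, so at most $r$ values of $b$ give a point of $Z'$. Therefore $\mathrm{val}(Z')\le\varepsilon/2+2r/h\le\varepsilon$, which completes the induction. ∎
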